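# Selection of the Number of Topics in the Latent Dirichlet Allocation Model by a Pseudo-Marginal Algorithm That Has Not Converged

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Doss proposed a pseudo-marginal algorithm for the number of topics $T$ in Latent Dirichlet Allocation. It is driven by an unbiased estimate of the marginal likelihood, built from the transition probabilities of the collapsed Gibbs sampler. They found that the algorithm works well although the estimate does not. We determine what the estimate computes. For every corpus and every starting state, the logarithm of a typical term in a run of polynomial length is an explicit penalized log-likelihood, whether or not the sampler has mixed. For $D$ documents of length $n$ and a vocabulary much smaller than $D$, the penalty is that of BIC, $(D/2)\log n$ per surplus topic. The exact marginal likelihood has no penalty of this order. For overfitted models the estimate remains exponentially too small, from every starting state, for $\exp(Dn^{1-\epsilon})$ sweeps. Because of this error the algorithm is consistent: given a warm start for the correct model, it finds the number of topics in polynomial time and stays there for $n^{cD}$ iterations, even on corpora for which its own target distribution rules that number out.

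*Key words and phrases:* Bayesian information criterion, collapsed Gibbs sampler, marginal likelihood, pseudo-marginal algorithm, topic modelling.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) represents each document of a corpus as a mixture of $T$ topics, a topic being a distribution on a vocabulary of $V$ terms. Suppose that there are $D$ documents and $N$ words in all, and let $w_{di}$ be word $i$ of document $d$. For fixed $\alpha,\eta>0$, the model makes the following conditionally independent draws.

1. Topics $\beta_t\sim\mathrm{Dir}_V(\eta,\dots,\eta)$, $t\le T$, which form the rows of a matrix $\beta$.
2. Proportions $\theta_d\sim\mathrm{Dir}_T(\alpha,\dots,\alpha)$, $d\le D$.
3. Labels $z_{di}\sim\theta_d$.
4. Words $w_{di}\sim\beta_{z_{di}}$.

Write $\omega=(\theta,\beta)$, and let $\Pi$ be its prior. We use $p$ for probabilities under this model and $\pi$ for posterior distributions. The likelihood, its maximum, and the marginal likelihood are
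$$L(\omega)=\prod_{d,i}(\theta_d\beta)_{w_{di}},\qquad \widehat L_T=\max_\omega L(\omega),\qquad Z_T=\int L\,d\Pi .$$
Under a prior $\nu$ on $T$, the posterior of $T$ is proportional to $\nu(T)Z_T$. The difficulty is to compute $Z_T$.

The collapsed Gibbs sampler (CGS) of Griffiths and Steyvers (2004) visits the words in order, one document after another. It relabels an occurrence of term $v$ in document $d$ with probabilities proportional to
$$(n_{dt}+\alpha)\,\frac{c_{tv}+\eta}{c_t+V\eta},\qquad t=1,\dots,T. \tag{1.1}$$
Here $n_{dt}$, $c_{tv}$ and $c_t$ count the label $t$ in document $d$, among occurrences of $v$, and in the whole corpus. In (1.1) the current word is left out of the counts. Let $g$ be the transition function of one sweep. From a run $z_0,\dots,z_m$, Chen and Doss (2019) form
$$\widehat Z_T=\frac1m\sum_{l=1}^m W_l,\qquad W_l=\frac{p(w,z_l)}{g(z_{l-1},z_l)}. \tag{1.2}$$
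This estimate is unbiased, since $E(W_l\mid z_{l-1})=Z_T$. Their pseudo-marginal Metropolis-Hastings (PMMH) algorithm uses $\widehat Z_T$ in place of $Z_T$ in a chain on $T$. They prove convergence to the posterior for a fixed corpus, without a usable rate.

Their experiments leave a puzzle. With $m=50$ the algorithm finds the number of topics in a corpus of 600,000 words, for which the harmonic mean estimator of Newton and Raftery (1994) fails. Yet they report that normalizing the estimates (1.2) gives no useful approximation to the posterior. One would like to know what the algorithm computes in a feasible amount of time, and whether its answer can be trusted.

We answer both questions. Theorem 1 identifies $\log W_l$ as a penalized log-likelihood, with no assumption on the corpus or on mixing. Now suppose that the corpus has $K$ well-separated topics, that the documents have length $n$, and that $V=o(D)$. For $T\ge K$, Theorems 2 and 3 give, up to errors $o(D\log n)$,
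$$\begin{aligned}
\log(\text{harmonic mean estimate})&=\log\widehat L_T,\\
\log Z_T&=\log\widehat L_T-\tfrac12(K-1)D\log n,\\
\log\widehat Z_T&=\log\widehat L_T-\tfrac12(T-1)D\log n .
\end{aligned}$$
The last line is the criterion of Schwarz (1978). It charges for each surplus topic, while the marginal likelihood, at this order, does not. Theorem 3 also shows that no starting state, and no run shorter than $\exp(Nn^{-\epsilon})$ sweeps, makes the estimate accurate when $T>K$. Theorem 4 shows that this error makes the algorithm consistent.

Earlier theory for LDA concerns exact or variational inference. Nguyen (2015) and Do et al. (2025) study posterior contraction. Hayashi (2021) finds the asymptotics of $Z_T$ for fixed $D$ and $V$ and a bounded positive prior; for large $D$, a surplus topic then costs at most $(V/2)\log N$. Nakajima et al. (2014) find the leading term of the variational free energy, which involves penalties of the same kind as ours. On the Monte Carlo side, it is known that unbiased estimates tend to be too small (Grosse et al., 2015), that importance sampling needs a sample size exponential in a Kullback-Leibler divergence (Chatterjee and Diaconis, 2018), and that harmonic means converge slowly (Wolpert and Schmidler, 2012). These results do not say how the error in (1.2) depends on $T$, which is what decides the output of the algorithm.

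Throughout, $|\cdot|$ is the $\ell_1$ norm and KL is Kullback-Leibler divergence. The positive constants $c$ and $C$ may change from line to line and never depend on the size of the corpus.

Section 2 treats an arbitrary corpus. Section 3 gives the behavior of $\widehat Z_T$ in large corpora, and Section 4 that of the algorithm. Section 5 discusses the scope of the results. Theorem 4 and Corollary 1 are proved in the text, and the other results in the Appendix.

# 2 The Weights Produced by the Collapsed Gibbs Sampler on an Arbitrary Corpus

In this section $w$ and $T$ are fixed, and all probabilities refer to the sampler. Put $s=D+V$ and $\rho=N/s$, and assume that $\rho\ge16$. For a vector $x=(x_1,\dots,x_J)$ of counts with average $\bar x$, let
$$r_a(x)=\frac{J-1}{2}\log(1+\bar x)+\Big(a-\frac12\Big)\sum_{j=1}^J\log\frac{1+\bar x}{1+x_j}.$$
The first term is a BIC penalty. The sum in the second lies between $0$ and $J\log(1+\bar x)$, and measures how uneven the counts are. Define
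$$\mathrm{pen}(z)=\sum_{d}r_\alpha(n_{d1},\dots,n_{dT})+\sum_{t}r_\eta(c_{t1},\dots,c_{tV}).$$
After sweep $l$, draw $\omega_l$ from $\pi(\omega\mid z_l)$, which is a product of Dirichlet distributions. Define the remainder $e_l$ by
$$\log W_l=\log L(\omega_l)-\mathrm{pen}(z_l)+e_l. \tag{2.1}$$

**Theorem 1** *There is a constant $C=C(T,\alpha,\eta)$ such that the following hold for every corpus.*

1. *If $z_0$ has any distribution and $m\ge N^5$, or if $z_0\sim\pi$ and $m\ge1$, then*
$$\frac1m\sum_{l=1}^mE|e_l|\le Cs\log\log\rho .$$
2. *If $z_0\sim\pi$, then for all $x>0$,*
$$P(e_l>Cs\log\log\rho+x)\le 2e^{-x/4}+2e^{-s\log^2\rho}.$$

The penalty is typically of order $s\log\rho$, so the remainder is of smaller order. Part 1 applies even when the CGS is trapped in a local mode.

The theorem has a simple interpretation. Let $H$ denote posterior entropy, and index the words by a single $i$. At stationarity,
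$$\log Z_T-E\log W_l=H(z)-\sum_iH(z_i\mid z_{-i}).$$
This is the dual total correlation of the labels (Han, 1978). The labels are independent given $\omega$, so it is at most the mutual information of $z$ and $\omega$ (Austin, 2020). Our proof shows that the two are nearly equal. Thus $W_l$ pays for every parameter that the labels determine, whereas $Z_T$ pays only for those that the words determine.

# 3 The Estimate of the Marginal Likelihood in Large Corpora

Section 3.1 gives the assumptions on the corpus. Section 3.2 treats warm starts, and Section 3.3 arbitrary starts.

## 3.1 Assumptions

From now on all documents have length $n$, and we consider a sequence of corpora with
$$n\to\infty,\qquad D\to\infty,\qquad V=o(D).$$
We write $\Lambda=D\log n$. Each document has a random word distribution $f_d$. Given these distributions and the vectors $\theta_d^*$ below, the words are independent with $w_{di}\sim f_d$. Let $L_f=\prod_{d,i}f_{d,w_{di}}$. For a fixed $K\ge1$, we use the following conditions.

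- **A1** There are a nonrandom $K\times V$ topic matrix $\beta^*$ and iid proportions $\theta_d^*\sim G$ such that $E\sum_d n\,\mathrm{KL}(f_d\,\|\,\theta_d^*\beta^*)=o(\Lambda)$. The distribution $G$ is fixed, and its divergence from $\mathrm{Dir}_K(\alpha,\dots,\alpha)$ is finite.
- **A2** The separation $\kappa=\min_{|a|=1}|\sum_ka_k\beta_k^*|$ satisfies $n\kappa^2/\log n\to\infty$.
- **A3** The separation $\kappa$ is bounded away from $0$.

Under A1 the topics are arbitrary and the proportions need not be Dirichlet. The corpus may also contain any amount of further structure, provided this is worth $o(\log n)$ nats per document. Condition A2 says that each of the $K$ topics is worth much more than $\log n$. Clearly A3 implies A2.

We call a sequence of events *negligible* if there is a $c>0$ such that, with probability tending to one, its conditional probability given $(w,f,\theta^*)$ is at most $e^{-c\Lambda}$.

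**Lemma 1** *Assume A1.*

1. *For $T\ge K$, $\log\widehat L_T=\log L_f+o_P(\Lambda)$ and $\log Z_T=\log Z_K+o_P(\Lambda)$.*
2. *If A2 holds and $T<K$, then $(\log L_f-\log\widehat L_T)/\Lambda\to\infty$ in probability.*

## 3.2 Warm Starts

We call a run *warm* if $\log m=o(\Lambda)$ and one of the following holds:

- $z_0\sim\pi$; or
- $m\ge N^5$, and the distribution $\mu$ of $z_0$ given $w$ satisfies $\log\max_z\{\mu(z)/\pi(z)\}=o_P(\Lambda)$.

The second alternative does not require the sampler to mix. For example, let $\tilde\beta$ be a pilot estimate with $\log p(w\mid\tilde\beta)\ge\log Z_T-o_P(\Lambda)$. Then, by (A.6) below, it holds for $\mu(z)=p(z\mid w,\tilde\beta)$, under which the documents are independent.

**Theorem 2** *Assume A1, let $T\ge K$, and put $b_T=\log L_f-(T-1)\Lambda/2$. For a warm run:*

1. *$\log\widehat Z_T=b_T+o_P(\Lambda)$, and for every $\epsilon>0$ the event $\{\log\widehat Z_T>b_T+\epsilon\Lambda\}$ is negligible.*
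2. *The harmonic mean of $L(\omega_1),\dots,L(\omega_m)$ has logarithm $\log L_f+o_P(\Lambda)$.*

By Lemma 1, the estimated Bayes factor therefore has the error
$$\frac{\widehat Z_T/\widehat Z_K}{Z_T/Z_K}=n^{-(T-K)D/2+o_P(D)} .$$
To this order the error does not depend on $m$, $\alpha$, $\eta$, the topics, or $G$.

## 3.3 Arbitrary Starts

One might hope to remove the error by a longer run or by a well-chosen starting state. The next theorem excludes both.

**Theorem 3** *Assume A1 and A3.*

1. *For $T\ge K$, $\log Z_T=b_K+o_P(\Lambda)$.*
2. *Let $T>K$ and $0<\epsilon<1$. There is a $c>0$ such that, with probability tending to one, the corpus has the following property. For every starting state $z_0$ and every $m\le\exp(Nn^{-\epsilon})$,*
$$P\big(\widehat Z_T>n^{-cD}Z_T\ \big|\ w,z_0\big)\le n^{-cD}.$$

For comparison, summing over all label vectors gives $Z_T$ exactly with $\exp(N\log T)$ terms.

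# 4 The Number of Topics Selected by the PMMH Algorithm

Let $\mathcal T$ be a fixed finite set of consecutive positive integers containing $K$, and let $\nu$ be a fixed positive prior on it. Let $q$ be a fixed proposal kernel with $q(t,t)=0$, such that $q(t,t')>0$ if and only if $q(t',t)>0$. From its current state $(t,\widehat Z_t)$, the algorithm proposes $t'\sim q(t,\cdot)$ and obtains $\widehat Z_{t'}$ from a new run. It accepts the pair with probability
$$\min\Big\{1,\frac{\nu(t')\widehat Z_{t'}q(t',t)}{\nu(t)\widehat Z_tq(t,t')}\Big\}.$$
Write $T_k$ for the number of topics after $k$ iterations.

If each run starts from a distribution that depends only on $t'$ and $w$, then for a fixed corpus the distribution of $T_k$ converges to the exact posterior (Andrieu and Roberts, 2009). We assume that warm runs are started in this way. The other runs may start from any state, which may depend on the history of the algorithm. All runs have the same length $m$.

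**Theorem 4** *Assume A1 and one of the following.*

(a) *A2 holds, $q$ is the nearest-neighbor proposal, $T_0\ge K$, and the runs with $T\ge K$ are warm.*

(b) *A3 holds, $q(t,K)>0$ for all $t\ne K$, and the runs with $T=K$ are warm.*

*Then there is a $c>0$ such that, for any sequence $k_1\to\infty$,*
$$P\big(T_k=K\text{ for all }k_1\le k\le n^{cD}\big)\to1 .$$

Case (a) uses the proposal of Chen and Doss. Case (b) assumes nothing about the runs for the wrong models. With $m=N^5$ and $k_1$ growing slowly, the number of single-word updates is polynomial in $N$.

**Proof** For $T<K$, unbiasedness gives $\widehat Z_T\le e^\Lambda\widehat L_T$ except with conditional probability $e^{-\Lambda}$. By Lemma 1, the logarithm of this bound is below $\min_{t\in\mathcal T}b_t-\Lambda$ with probability tending to one. For $T\ge K$, Theorems 2 and 3 give a $c'\in(0,1)$ and the following bounds.

- In case (a), $b_T-\Lambda/8\le\log\widehat Z_T\le b_T+\Lambda/8$.
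- In case (b), $\log\widehat Z_T\le b_K-c'\Lambda$ for $T>K$, and $\log\widehat Z_K\ge b_K-c'\Lambda/2$.

The failure of an upper bound is negligible. So for small $c$, with probability tending to one, the upper bounds hold in all runs up to iteration $e^{c\Lambda}$. A lower bound fails with probability $o(1)$. So the lower bounds hold in all runs up to iteration $k_0$, where $k_0\le k_1$ tends to infinity slowly enough.

Consider these first $k_0$ iterations. In case (a), a proposal from $T>K$ to $T-1$ is accepted, and a proposal to $T+1$ is accepted with probability at most $Ce^{-\Lambda/4}$. In case (b), every proposal of $K$ is accepted. In both cases, with probability tending to one, the chain reaches $K$ by iteration $k_0$ and holds an estimate that satisfies the lower bound.

Each later proposal is accepted with probability at most $Ce^{-c''\Lambda}$, where $c''=\min(1/4,c'/2)$. Taking $c<c''$ completes the proof. $\square$

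When the posterior also concentrates on $K$, the output of the algorithm looks like convergence. The following example shows that the algorithm behaves in the same way when the posterior excludes $K$. The claim about the posterior is an elementary instance of a familiar effect of misspecification (Berk, 1966; Cai et al., 2021).

**Corollary 1** *Fix $V$, $K\ge2$, and linearly independent topics $\beta_1^*,\dots,\beta_K^*$ with positive entries. Let $\beta^*_{K+1}$ be a topic with $|\beta_{K+1}^*-\beta_K^*|\le n^{-1/2}$, and let the $f_d$ be mixtures of these $K+1$ topics with iid $\mathrm{Dir}_{K+1}(\alpha,\dots,\alpha)$ weights. Suppose that $\log n=o(D)$ and $K+1\in\mathcal T$, and run the algorithm as in Theorem 4. Then the total variation distance between the posterior of $T$ and the distribution of $T_k$ given $w$ tends to $1$ in probability, uniformly over $k_1\le k\le n^{cD}$.*

**Proof** Conditions A1 and A3 hold for the first $K$ topics, with $G=\mathrm{Dir}_K(\alpha,\dots,\alpha,2\alpha)$. So it suffices to show that $Z_K/Z_{K+1}\to0$.

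Let $P_*$ be the true mass function of $w$. By (A.6), $Z_{K+1}\ge e^{-o(D)}P_*(w)$. The grid in the proof of Lemma 1 gives $Z_K\le e^V\max_\beta p(w\mid\beta)$, where the maximum is over $e^{o(D)}$ matrices with $K$ rows.

For large $n$, the Hellinger affinity between the true distribution of one document and its distribution under any such $\beta$ is at most $1-c$. Otherwise we could pass to a subsequence along which the affinity tends to $1$ and $\beta\to\beta^\circ$. Comparing the limits of the word frequencies, we would find that $\theta_d\beta^\circ$ and $\theta^*_d\beta^*$ have the same distribution. Equality of the supports would make the rows of $\beta^\circ$ a permutation of $\beta_1^*,\dots,\beta_K^*$. Then $G$ would be symmetric, which it is not.

Hence $E\{p(w\mid\beta)/P_*(w)\}^{1/2}\le(1-c)^D$. A union bound gives $Z_K\le e^{-cD}P_*(w)$ with probability tending to one. $\square$

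If the last two topics coincide, the corpus has $K$ topics; the algorithm is right and the posterior is wrong. If they differ, the corpus follows LDA with $K+1$ topics and the correct $\alpha$, and the algorithm misses one.

# 5 Discussion

The estimate (1.2) can be a very poor estimate of the marginal likelihood and still be a good criterion for choosing $T$. Its error is a penalty on surplus topics, of larger order than the effect of a misspecified Dirichlet prior. The harmonic mean has no penalty of this order. The price of the penalty is that topics worth $o(\log n)$ nats per document are ignored, however many documents there are. The frequencies with which the algorithm visits the values of $T$ should therefore not be read as posterior probabilities.

The results have limits. Theorem 1 holds for every corpus, but Theorems 2–4 require long documents and $V=o(D)$. Theorem 4 requires a warm start at $T=K$, and we do not prove that the CGS reaches one from random labels. The requirement $m\ge N^5$ for nonstationary runs is surely far from necessary.

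# Appendix

**Proof of Theorem 1**

*Step 1: the penalty.* For $x\in[0,\infty)^J$ with sum $M$, let
$$R_a(x)=\log\frac{\max_u\prod_ju_j^{x_j}}{E\prod_ju_j^{x_j}},$$
where the maximum is over the simplex and the expectation is under $\mathrm{Dir}_J(a,\dots,a)$. Stirling's formula gives, uniformly in $x$ and $J$,
$$\begin{aligned}
\log\Gamma(x_j+a)&=x_j\log x_j-x_j+(a-\tfrac12)\log(1+x_j)+O(1),\\
\log\{\Gamma(M+Ja)/\Gamma(Ja)\}&=M\log M-M+(Ja-\tfrac12)\log(1+M/J)+O(J).
\end{aligned}$$
It follows that
$$R_a(x)=r_a(x)+O(J),\qquad R_a(x)-R_a(x/2)=O(J). \tag{A.1}$$

Consider one sweep from $z$ to $z'$, followed by a draw $\omega\sim\pi(\cdot\mid z')$. Put
$$Y=\log\frac{\max_{\omega'}p(w,z'\mid\omega')}{p(w,z'\mid\omega)}\ge0,\qquad \Delta=\log\frac{g(z,z')}{p(z'\mid\omega,w)} .$$
Since $p(w,z'\mid\omega)=L(\omega)p(z'\mid\omega,w)$, the remainder in (2.1) is
$$e=Y-\Delta+O(s). \tag{A.2}$$
By direct integration, $\log E(e^{Y/2}\mid z')$ is the sum of $R_a(x)-R_a(x/2)$ over the $D+T$ count vectors. Hence $Ee^{Y/2}\le e^{Cs}$, and it remains to control $\Delta$.

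*Step 2: one sweep changes the counts little.* Let $z=z^{(0)},\dots,z^{(N)}=z'$ be the intermediate states, and let $\mu_i$ be the distribution of $z^{(i)}$. Put
$$\zeta=\mathrm{KL}(\mu_0\|\pi)-\mathrm{KL}(\mu_N\|\pi)=\sum_{i=1}^N\mathrm{KL}(\mu_{i-1}\|\mu_i),$$
where the second equality is the chain rule.

Define the *backward law* of the path by drawing $z'\sim\mu_N$ and updating the words in reverse order. Each update is reversible, so the backward law has mass function $\mu_N(z')\pi(z)g(z,z')/\pi(z')$. The divergence of the actual law from the backward law is therefore $\zeta$.

Let $x_j$, $j\le Ts$, list all the counts $n_{dt}$ and $c_{tv}$. Call the sweep *local* if
$$\sum_j\Big|\sqrt{x_j(z')}-\sqrt{x_j(z)}\Big|\le C_0s\log^2\rho .$$
We claim that, for large $C_0$,
$$P(\text{not local})\le2e^{-s\log^2\rho}+\sqrt\zeta. \tag{A.3}$$

We use the forward-backward martingale decomposition of Lyons and Zheng (1988). Fix signs $\sigma_j$ and let $F=\sum_j\sigma_j\sqrt{x_j}$. Let $F_i$ be its value at $z^{(i)}$ when word $i$ is deleted from the counts. Put $X_i=F(z^{(i)})-F_i$ and $\widetilde X_i=F(z^{(i-1)})-F_i$, and let $\bar X_i$ be the mean of $X_i$ over the update of word $i$. Then
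$$F(z')-F(z)=\sum_i(X_i-\bar X_i)-\sum_i(\widetilde X_i-\bar X_i).$$

A word contributes to two counts, and $\sqrt x-\sqrt{x-1}\le x^{-1/2}$ for $x\ge1$. So $|X_i|\le2$. When the $k$th word is placed in a given count during the sweep, that count is at least $k$. Since $\sum_jx_j=2N$, concavity gives
$$\sum_iX_i^2\le2\sum_j\{1+\log(1+x_j(z'))\}\le Cs\log\rho .$$
The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ shows that $\exp\sum_i\{(X_i-\bar X_i)/4-X_i^2/16\}$ has mean at most $1$. Hence
$$P\Big(\sum_i(X_i-\bar X_i)>y\Big)\le e^{Cs\log\rho-y/4}.$$
Under the backward law, the same argument with the signs reversed bounds $-\sum_i(\widetilde X_i-\bar X_i)$. We take $y=C_0s\log^2\rho/2$ and a union bound over the $2^{Ts}$ choices of signs. Pinsker's inequality, used to pass from the backward law to the actual one, then gives (A.3).

*Step 3: the lower tail of $\Delta$.* We have
$$E(e^{-\Delta};\,\text{local}\mid z)=\sum_{z'\text{ local}}\int p(z'\mid\omega,w)\,\pi(\omega\mid z')\,d\omega\le\int\max_{z'\text{ local}}\pi(\omega\mid z')\,d\omega .$$
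The right side is an integral of the kind studied by Shtarkov (1987). The distribution $\pi(\cdot\mid z')$ is the image, under a fixed map, of independent Gamma variables with shapes $x_j+a_j$, where $a_j\in\{\alpha,\eta\}$. Taking images cannot increase the integral of a maximum of densities, so we may work with the Gamma variables.

Group the local count vectors according to $(\lfloor\sqrt{x_j}\rfloor)_j$. Counting lattice points in an $\ell_1$ ball, there are at most $(C\log^2\rho)^{Ts}$ groups. The Gamma densities with shapes $b$ and $b+1$ are at $L_1$ distance at most $b^{-1/2}$. So the maximum of the densities with shapes $x+a_j$, over integers $k^2\le x<(k+1)^2$, has integral at most $3$. Therefore
$$E(e^{-\Delta};\,\text{local})\le e^{Cs\log\log\rho}. \tag{A.4}$$
At stationarity $\zeta=0$, and Part 2 follows from (A.2)–(A.4) and Markov's inequality.

*Step 4: the mean of $\Delta$.* Let $h_i(z)=E\{\log p(z_i\mid\omega,w)\mid z\}$. The probability inside the logarithm is at least $\theta_{dz_i}\beta_{z_iw_i}$, so $-C\log N\le h_i\le0$.

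Under $\mu_i$, the pair $(z_i,\omega)$ has its posterior distribution given $z_{-i}$. Nonnegativity of mutual information gives $E_{\mu_i}\log\pi(z_i\mid z_{-i})\le E_{\mu_i}h_i$. By the Pinsker and Cauchy-Schwarz inequalities, $\mu_i$ and $\mu_N$ are within $\sqrt{N\zeta}$ in total variation. Hence
$$E\Delta\le\sum_i(E_{\mu_i}h_i-E_{\mu_N}h_i)\le CN^{3/2}\sqrt\zeta\,\log N .$$
By (1.1), $\Delta\ge\log g(z,z')\ge-CN\log N$. Thus (A.3) and (A.4) bound the mean of the negative part of $\Delta$ by $Cs\log\log\rho+CN\sqrt\zeta\log N$. Altogether,
$$E|e|\le Cs\log\log\rho+CN^{3/2}\sqrt\zeta\,\log N. \tag{A.5}$$

The values of $\zeta$ for successive sweeps telescope. Their sum is at most $\max_z\log\{1/\pi(z)\}\le CN\log N$. So the average of the last term of (A.5) over $m$ sweeps is at most $CN^2(\log N)^{3/2}m^{-1/2}$. This is bounded when $m\ge N^5$, and the term vanishes at stationarity. This proves Part 1. The use of a small loss of entropy in place of mixing follows Liu et al. (2024). $\square$

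**Proof of Lemma 1**

Note that $V\log(N/V)=V\log n+V\log(D/V)=o(\Lambda)$. By (A.1), for all $\beta$ and $z$,
$$p(w,z\mid\beta)\le e^{CV\log(N/V)}p(w,z). \tag{A.6}$$

*A grid.* Let $u$ be a probability vector on $J$ points and $M$ a positive integer. Rounding each $Mu_j$ up gives a probability vector $u'$, with entries in $(M+J)^{-1}\mathbb Z$, such that $u\le(1+J/M)u'$. There are at most $\{e(M+2J)/J\}^J$ such vectors.

Apply this to each $\beta_t$ with $M=N$. We obtain $e^{CV\log(N/V)}$ matrices $\beta'$, with $L(\theta,\beta)\le e^VL(\theta,\beta')$. Now apply it also to each $\theta_d$ with $M=n$. We obtain $e^{C\Lambda}$ points $\omega'$, with $L(\omega)\le e^{CD}L(\omega')$ and $|\theta_d\beta-\theta_d'\beta'|\le C/n$.

Let $h(\omega)=D^{-1}\sum_d|\theta_d\beta-f_d|$. The usual bound on the Hellinger affinity gives $E[\{L(\omega')/L_f\}^{1/2}\mid f]\le e^{-Nh(\omega')^2/8}$. As in Wong and Shen (1995), a union bound shows that with probability tending to one,
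$$\log L(\omega)\le\log L_f-Nh(\omega)^2/8+C\Lambda\quad\text{for all }\omega. \tag{A.7}$$

*A sharper bound on the maximum.* We show that, uniformly in $f$,
$$E\big[(\widehat L_T/L_f)^{1/8}\,\big|\,f\big]\le e^{o(\Lambda)}. \tag{A.8}$$
By the grid for $\beta$ and the independence of the documents, it suffices to prove the bound $2^T$ for one document and a fixed $\beta$.

Let $u=\lambda_0f_d+\sum_t\lambda_t\beta_t$, and let integrals be with respect to the uniform distribution of $\lambda$ on the $T$-dimensional simplex. Let $S(u)$ be the likelihood ratio of $u$ to $f_d$, and let $\hat u$ maximize it. Put $\widetilde S(u)=S((u+f_d)/2)$.

The function $S$ is log-concave, and a contraction by $1/2$ toward a point of the simplex multiplies volumes by $2^{-T}$. Contracting first toward $\hat u$ and then toward $f_d$, we get
$$\int S^{1/2}\ge2^{-T}S(\hat u)^{1/4}\int S^{1/4}\ge4^{-T}S(\hat u)^{1/4}\int\widetilde S^{1/4}.$$

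Let $A(u)$ be the Hellinger affinity of $u$ and $f_d$. Put $\phi=A^n=ES^{1/2}$ and $\Phi=\int\phi$. Then
$$\sum_v\frac{2f_{dv}^2}{f_{dv}+u_v}=1+\sum_v\frac{(f_{dv}-u_v)^2}{2(f_{dv}+u_v)}\le1+2(1-A)\le A^{-2}.$$
So $E\widetilde S^{-1}\le\phi^{-2}$, and hence $E\widetilde S^{-1/4}\le\phi^{-1/2}$. Jensen's inequality for the density $\phi/\Phi$ gives
$$E\frac{\Phi}{\int\widetilde S^{1/4}}\le\int\phi\,E\widetilde S^{-1/4}\,\frac\phi\Phi\le1 .$$
Also $E\int S^{1/2}/\Phi=1$. The Cauchy-Schwarz inequality now yields $ES(\hat u)^{1/8}\le2^T$, which proves (A.8).

*Proof of Part 1* The negative part of a log-likelihood ratio has mean at most $1$ under the distribution in its numerator. So such a ratio is $o_P(\Lambda)$ whenever its mean is $o(\Lambda)$. By A1 this applies to $\log\{L_f/L(\theta^*,\beta^*)\}$. Together with (A.8), this gives the first assertion.

Let $\beta^\circ$ be $\beta^*$ with its last row repeated so that it has $T$ rows. Given $\beta^\circ$, the model mixes the $K$ topics with weights from $G'=\mathrm{Dir}_K(\alpha,\dots,\alpha,(T-K+1)\alpha)$. Under a Dirichlet distribution, $\log(1/\theta_k)$ has an exponential moment. The entropy inequality therefore shows that it is integrable under $G$, and so $\mathrm{KL}(G\|G')<\infty$.

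Let $P_*$ be the true mass function of $w$. By the chain rule and convexity,
$$\mathrm{KL}\big(P_*\,\|\,p(\cdot\mid\beta^\circ)\big)\le D\,\mathrm{KL}(G\|G')+E\sum_dn\,\mathrm{KL}(f_d\|\theta_d^*\beta^*)=o(\Lambda).$$
By (A.6), $E\log\{P_*(w)/Z_T\}=o(\Lambda)$ as well. Thus
$$\log Z_T=\log P_*(w)+o_P(\Lambda)\qquad(T\ge K), \tag{A.9}$$
which gives the second assertion.

*Proof of Part 2* By the Hahn-Banach theorem there is a $V\times K$ matrix $B$, with entries bounded in absolute value by $1/\kappa$, such that $\beta^*B=I$. Hence
$$\|\theta_d\beta B-\theta_d^*\|_\infty\le|\theta_d\beta-\theta_d^*\beta^*|/\kappa. \tag{A.10}$$
The distribution $G$ gives no mass to a hyperplane through the origin. By the uniform law of large numbers, there is a $c_0>0$ such that with probability tending to one,
$$\min_{|a|=1}D^{-1}\sum_d|\theta_d^*a|\ge c_0. \tag{A.11}$$

If $T<K$, we can choose $a$ with $|a|=1$ and $\beta Ba=0$. Then $D^{-1}\sum_d|\theta_d\beta-\theta_d^*\beta^*|\ge c_0\kappa$. By A1 and Pinsker's inequality, $h(\theta^*,\beta^*)^2=o_P(\log n/n)$. So $h(\omega)\ge c_0\kappa/2$ for all $\omega$ with probability tending to one, and the result follows from (A.7) and A2. $\square$

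**Proof of Theorem 2**

For any event $\mathcal E$ concerning $(w,\omega,z)$,
$$E\big[Z_T\,\pi(\mathcal E)/P_*(w)\big]\le p(\mathcal E).$$
So by (A.9), an event with $p(\mathcal E)\le e^{-c\Lambda}$ is negligible for a posterior draw $(\omega,z)$. For every $\tau>0$, this applies to
$$\begin{aligned}
\mathcal E_1(\tau)&=\{\log\widehat L_T-\log L(\omega)>\tau\Lambda\},\\
\mathcal E_2(\tau)&=\Big\{\sum_{d,t}\log(1/\theta_{dt})>\tau\Lambda\Big\},\\
\mathcal E_3(\tau)&=\Big\{\sum_{d,t}\log\frac{1+n}{1+n_{dt}}>\tau\Lambda\Big\}.
\end{aligned}$$
For $\mathcal E_1$, use (A.8) with $f_d=\theta_d\beta$. For $\mathcal E_2$, use $E\prod_{d,t}\theta_{dt}^{-\alpha/2}\le C^D$. For $\mathcal E_3$, combine the bound for $\mathcal E_2$ with the binomial inequality $E\prod_d\{(1+n)\theta_{dt}/(1+n_{dt})\}\le1$, valid for each $t$.

The topic terms of the penalty are $O(V\log(N/V))$. So outside $\mathcal E_3(\tau)$,
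$$|\mathrm{pen}(z)-(T-1)\Lambda/2|\le C\tau\Lambda+o(\Lambda). \tag{A.12}$$

In a warm run, the distribution of $(z_{l-1},z_l,\omega_l)$ is at most $e^{o_P(\Lambda)}$ times its stationary distribution, for every $l$. Also $m=e^{o(\Lambda)}$ and $s\log\log\rho=o(\Lambda)$. By Part 2 of Theorem 1 and a union bound, it is negligible that any of $\mathcal E_1(\tau)$, $\mathcal E_3(\tau)$ and $\{e_l>\tau\Lambda\}$ occurs for some $l\le m$.

Since $\tau$ is arbitrary, Part 2 now follows from Lemma 1. The upper bound in Part 1 follows from Lemma 1, (2.1) and (A.12). For the lower bound, choose $l$ uniformly at random. Then $e_l=o_P(\Lambda)$ by Part 1 of Theorem 1, and $\widehat Z_T\ge W_l/m$. $\square$

**Proof of Theorem 3**

*Proof of Part 1* Apply Theorem 2 to a stationary run with $K$ topics. Unbiasedness and Markov's inequality give $\log Z_K\ge b_K-o_P(\Lambda)$. By Lemma 1 the same bound holds for $Z_T$.

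For the upper bound, let $\delta=n^{-1/2}\log n$ and
$$\mathcal E_0=\Big\{D^{-1}\sum_d|\theta_d\beta-\theta_d^*\beta^*|>\delta\Big\}.$$
By (A.7), $L(\omega)\le L_fe^{-cD\log^2n}$ on $\mathcal E_0$. So $\mathcal E_0$ is negligible.

The $T\times K$ matrix $Q=\beta B$ has bounded entries. Call $\beta$ *regular* if $\|Qa\|_\infty\ge c_0/2$ whenever $|a|=1$. Fix a small $\tau>0$. Outside $\mathcal E_0$, (A.10) and (A.11) show that $\beta$ is regular, and that all but $\tau D$ documents satisfy
$$\|\theta_dQ-\theta_d^*\|_\infty\le\delta/(\kappa\tau). \tag{A.13}$$

Let $\beta$ be regular and $r\ge\delta$. The points of the simplex that satisfy (A.13) and lie in a given ball of radius $r$ have uniform measure at most
$$C_\tau\delta^{K-1}r^{T-K}. \tag{A.14}$$
Indeed, thickening this set by $\delta$ orthogonally to the simplex gives a subset of $\mathbb R^T$ of width $C_\tau\delta$ in $K$ orthogonal directions and of width $Cr$ in the others.

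Outside $\mathcal E_2(\tau)$, the prior density of $\theta$ relative to the uniform distribution is at most $C^De^{\tau\Lambda}$. Take $r=2$ and sum over the possible sets of exceptional documents. With probability tending to one,
$$Z_T\le2\int_{\mathcal E_0^c\cap\mathcal E_2(\tau)^c}L\,d\Pi\le\widehat L_T\,C_\tau^D\,e^{\tau\Lambda}\,\delta^{(K-1)(1-\tau)D}.$$
Since $\tau$ is arbitrary, Part 1 follows.

*Proof of Part 2* Put $\gamma=n^{-\epsilon/8}$ and $\ell=\lceil\gamma^5n\rceil$. We will show that in a sweep from any state $z$, the label frequencies among the first $\ell$ words of a document can be predicted before the document is visited. Under the posterior they cannot.

*Step 1: most early words are stable.* Let $N_v$ be the number of occurrences of term $v$, and put $F_v=N_v+N/V$. Let $d_{tv}$ be the last document $d$ such that $z$ gives label $t$ to at least $\gamma F_v$ occurrences of $v$ in documents $d,\dots,D$. Set $d_{tv}=0$ if there is none.

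Call a document a *checkpoint* for $v$ if the cumulative count of $v$ reaches or passes a new multiple of $\gamma F_v$ in that document. Count $0$ as a checkpoint too. There are at most $1+1/\gamma$ checkpoints for $v$. Let $d'_{tv}$ be the last one that does not exceed $d_{tv}$, and define
$$\mathcal U_d=\{v:\ d\le d'_{tv}\text{ for some }t\text{ with }n_{dt}(z)\ge\gamma n\}.$$
Call the word $w_{di}$ *stable* if it belongs to $\mathcal U_d$.

At most $T\gamma N$ words have a label that occurs fewer than $\gamma n$ times in their document. For each $(t,v)$, at most $2\gamma F_v$ occurrences of $v$ with label $t$ lie after document $d'_{tv}$. Since $\sum_vF_v=2N$, at most $5T\gamma N$ words are unstable.

Condition on the document-term counts. These determine the checkpoints, and the orders of the words within the documents are then independent and uniform. The sequence $(\mathcal U_d)$ belongs to a fixed family of size at most $2^{TD}(1+1/\gamma)^{TV}\le e^{C\Lambda}$. For each member of the family, count the unstable words in positions $i\le\ell$. By Hoeffding's (1963) inequality for sampling without replacement, this count exceeds its mean by $\gamma D\ell$ with probability at most $e^{-2\gamma^2D\ell}$.

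Now $\gamma^2D\ell\ge\gamma^7N$, and $\gamma^7N/\Lambda\to\infty$. So with probability tending to one, simultaneously for all $z$,
$$\text{at most }6T\gamma D\ell\text{ words in positions }i\le\ell\text{ are unstable.} \tag{A.15}$$

*Step 2: the sweep is predictable.* For a sweep from $z$ to $z'$, let $u_{di}$ be the probability vector used to update word $i$ of document $d$. Let $\bar u_{di}$ be the vector obtained from (1.1) with the full counts as they stand when the sweep enters document $d$. Put $\bar u_d=\ell^{-1}\sum_{i\le\ell}\bar u_{di}$. This vector depends only on $w$, on $z$, and on the labels that $z'$ gives to earlier documents.

Suppose that $c_t\ge\gamma N$ for every $t$ on entering document $d$. Let $v=w_{di}$ be stable, with $i\le\ell$. By stability, the weights (1.1) that define $\bar u_{di}$ sum to at least $c\gamma^2nF_v/N$. Each count moves by at most $\ell$ before word $i$ is updated. Since $n_{dt}\le n\le F_v$ and $c_{tv}\le F_v$, each weight moves by at most $C\ell F_v/(\gamma^2N)$. Therefore
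$$|u_{di}-\bar u_{di}|\le C\ell/(\gamma^4n)\le C\gamma. \tag{A.16}$$

Let $y_d$ be the vector of label frequencies of $z'$ among the first $\ell$ words of document $d$. Define
$$\mathcal A(z)=\Big\{z':\sum_d\Big|y_d-\ell^{-1}\sum_{i\le\ell}u_{di}\Big|\le\gamma D\Big\}.$$
The Azuma-Hoeffding inequality, with a union bound over $2^{TD}$ sign vectors, gives
$$g(z,\mathcal A(z)^c)\le e^{-\gamma^7N/4}. \tag{A.17}$$

*Step 3: $\mathcal A(z)$ has small posterior probability.* Let $(\omega,z')$ now be a posterior draw. The event $\mathcal E_4=\{\sum_d|y_d-\theta_d|>\gamma D\}$ satisfies the bound in (A.17) under $p$, so it is negligible. Let $\mathcal E$ be the union of $\mathcal E_0$, $\mathcal E_2(\tau)$, $\mathcal E_3(\tau\epsilon/20)$ and $\mathcal E_4$. This event is negligible and does not depend on $z$.

Outside $\mathcal E$, $z'$ uses every label at least $\gamma N$ times in the first $\lceil\tau D\rceil$ documents. Otherwise, for some $t$, half of these documents would have $n_{dt}\le2\gamma n/\tau$, and the sum in $\mathcal E_3$ would be at least $(\tau\epsilon/16-o(1))\Lambda$. So (A.16) applies to all later documents. Together with (A.15), this shows that on $\mathcal A(z)\cap\mathcal E^c$,
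$$\sum_{d>\lceil\tau D\rceil}|\theta_d-\bar u_d|\le C\gamma D .$$
Thus at least $(1-4\tau)D$ documents satisfy both (A.13) and $|\theta_d-\bar u_d|\le C\gamma/\tau$.

We have
$$Z_T\,\pi(\mathcal A(z)\cap\mathcal E^c)\le\widehat L_T\int p(\mathcal A(z)\cap\mathcal E^c\mid\omega,w)\,\Pi(d\omega).$$
At the cost of a factor $C^De^{\tau\Lambda}$, replace the prior of $\theta$ by the uniform distribution. In the resulting measure, $\theta_d$ is independent of $\beta$ and of the proportions and labels of the earlier documents. In particular it is independent of $(\beta,\bar u_d)$. We may therefore apply (A.14) to one document after another, with $r=C\gamma/\tau$. Summing over the sets of exceptional documents, we obtain
$$Z_T\,\pi(\mathcal A(z)\cap\mathcal E^c)\le\widehat L_T\,C_\tau^D\,e^{\tau\Lambda}\big(\delta^{K-1}\gamma^{T-K}\big)^{(1-4\tau)D}.$$

By Part 1, the right side is at most $Z_T\exp\{-(\epsilon/8-C\tau-o_P(1))\Lambda\}$, where $C$ does not depend on $\tau$. Choose $\tau$ small. Then for some $c>0$, with probability tending to one,
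$$\max_z\pi(\mathcal A(z))\le e^{-3c\Lambda}.$$

*Step 4: conclusion.* For every $l$,
$$E\big(W_l;\,z_l\in\mathcal A(z_{l-1})\ \big|\ z_{l-1}\big)=Z_T\,\pi(\mathcal A(z_{l-1}))\le e^{-3c\Lambda}Z_T .$$
By Markov's inequality and (A.17),
$$P\big(\widehat Z_T>e^{-c\Lambda}Z_T\mid w,z_0\big)\le e^{-2c\Lambda}+me^{-\gamma^7N/4}.$$
Since $m\le e^{\gamma^8N}$, the right side is eventually at most $e^{-c\Lambda}$. $\square$

# References

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *The Annals of Statistics* **37** 697–725.

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika* **56** 459–499.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *The Annals of Mathematical Statistics* **37** 51–58.

Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research* **3** 993–1022.

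Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. In *Proceedings of the 38th International Conference on Machine Learning*.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *The Annals of Applied Probability* **28** 1099–1135.

Chen, Z. and Doss, H. (2019). Inference for the number of topics in the latent Dirichlet allocation model via Bayesian mixture modelling. *Journal of Computational and Graphical Statistics* **28** 567–585.

Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Griffiths, T. L. and Steyvers, M. (2004). Finding scientific topics. *Proceedings of the National Academy of Sciences* **101** 5228–5235.

Grosse, R. B., Ghahramani, Z. and Adams, R. P. (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.

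Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* **36** 133–156.

Hayashi, N. (2021). The exact asymptotic form of Bayesian generalization error in latent Dirichlet allocation. *Neural Networks* **137** 127–137.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. In *Proceedings of the 65th IEEE Symposium on Foundations of Computer Science*.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

Nakajima, S., Sato, I., Sugiyama, M., Watanabe, K. and Kobayashi, H. (2014). Analysis of variational Bayesian latent Dirichlet allocation: Weaker sparsity than MAP. In *Advances in Neural Information Processing Systems 27*.

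Newton, M. and Raftery, A. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap (with discussion). *Journal of the Royal Statistical Society,* Series B **56** 3–48.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli* **21** 618–646.

Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics* **6** 461–464.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* **23** 175–186.

Wolpert, R. L. and Schmidler, S. C. (2012). $\alpha$-stable limit laws for harmonic mean estimators of marginal likelihoods. *Statistica Sinica* **22** 1233–1251.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics* **23** 339–362.
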